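\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Proof of Sublinear Update Time for\\ Dynamic Graph Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em dynamic graph regression}, a least squares solution is maintained for an $n\times d$ matrix embedding of a changing graph. Chehreghani showed that a $1\pm\epsilon$ approximation can be updated in $O(rd)$ time using a subsampled randomized Hadamard transform with $r$ rows, and in $O(qd)$ time using a \textsf{CountSketch} with $q$ rows. His proof rests on Meyer's six-case formula for updating a pseudoinverse and on two sketching theorems.

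We give a short, self-contained proof of both bounds. Adding to the Gram matrix the projector onto its kernel makes it invertible, and then the Sherman--Morrison identity is the only update formula needed, even when the rank changes. One argument covers both sketches and all update operations. Applied with no sketch, it maintains the exact solution deterministically in $O(d^2)$ time, which is within both bounds.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Given a matrix $\bm M\in\mathbb R^{n\times d}$ and a vector $\bm b\in\mathbb R^n$, {\em linear regression} asks for a vector $\bm x$ that minimizes
\[
\|\bm M\bm x-\bm b\|_2 .
\]
In {\em graph regression}, row $i$ of $\bm M$ describes node $i$ of a graph, and entry $i$ of $\bm b$ is a value measured at that node. When edges and nodes come and go, $\bm M$ and $\bm b$ change, and we want to revise $\bm x$ without reading all $n$ rows.

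The main result of Chehreghani~\cite[Theorems 3 and 5--7]{source} concerns embeddings in which an update changes a constant number of rows. It states that a $1\pm\epsilon$ approximation, namely $(\bm S\bm M)^\dag\bm S\bm b$ for a random sketch $\bm S$, can be updated in $O(rd)$ time after an edge update if $\bm S$ is a subsampled randomized Hadamard transform with $r$ rows, and in $O(qd)$ time after an edge or node update if $\bm S$ is a \textsf{CountSketch} with $q$ rows. We reprove this result and its corollaries in the following stronger form.

\begin{itemize}
\item (Theorem~\ref{theorem:main}).
If $\bm S$ has at most $\sigma$ nonzero entries per column, then $(\bm S\bm M)^\dag\bm S\bm b$ can be updated in $O(\sigma d+d^2)$ time, with no assumption on ranks. This is $O(rd)$ for the Hadamard sketch and $O(d^2)$ for \textsf{CountSketch}. The choice $\bm S=\bm I$ gives the exact solution in $O(d^2)$ time, so both time bounds and the accuracy guarantee are met without any sketching theorem.
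\item (Theorem~\ref{theorem:embedding} and Corollary~\ref{corollary:main}).
For the $d$-nearest neighborhood embedding with constant $d$, the exact solution can be updated in constant time after $O(n)$ pre-processing. This implies the bounds of \cite[Corollaries 1 and 2]{source}.
\end{itemize}

Our starting point is classical recursive least squares, which needs an invertible Gram matrix. The simplification is Lemma~\ref{lemma:update}, which removes that requirement without introducing any update formula for pseudoinverses.

Section~\ref{sec:preliminaries} fixes notation and Section~\ref{sec:relatedwork} reviews earlier work. Section~\ref{sec:technique} proves two lemmas of linear algebra, and Section~\ref{sec:regression} deduces the results. Section~\ref{sec:discussion} compares the proofs and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

Graphs are simple and unweighted, and $n$ is the current number of nodes. An {\em update operation} inserts or deletes either an edge, or a node with a constant number of incident edges. A new node arrives with its measured value. As in~\cite{source}, exact arithmetic operations and tests for zero take unit time. All time bounds are worst-case.

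We write $\bm X^*$ for the transpose of a real matrix $\bm X$ and $\bm X^\dag$ for its Moore--Penrose pseudoinverse. The minimum-norm minimizer of $\|\bm X\bm x-\bm y\|_2$ is $\bm x=\bm X^\dag\bm y$. It is characterized by
\begin{equation}
\label{eq:normal}
\bm X^*\bm X\bm x=\bm X^*\bm y,\qquad \bm x\perp\ker\bm X .
\end{equation}
A {\em $1\pm\epsilon$ approximation}, for $\epsilon\in(0,1)$, is a vector whose residual norm is at most $1+\epsilon$ times the minimum.

The two sketches are defined as follows.
\begin{itemize}
\item
For the {\em subsampled randomized Hadamard transform} (SRHT), the data are padded with zero rows so that $n$ is a power of $2$. The sketch is the $r\times n$ matrix with entries $\bm S[j,i]=\delta_i(-1)^{\langle p_j,i\rangle}/\sqrt r$. The signs $\delta_i$ and the indices $p_j$ are uniform and independent, $\langle\cdot,\cdot\rangle$ is the inner product of binary expansions, and
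\[
r=\left\lceil\max\left\{48^2d\ln(40nd)\ln\!\left(100^2d\ln(40nd)\right),\ 40d\ln(40nd)/\epsilon\right\}\right\rceil .
\]
With a parity table of size $n$, an entry is evaluated in constant time.
\item
A \textsf{CountSketch} has $q=\Theta(d^2\epsilon^{-2}\log^6(d/\epsilon))$ rows. Its columns are independent, and each has a single nonzero entry, a random sign in a uniformly random position.
\end{itemize}
The only facts we need about these sizes are $d=O(r)$ and $d=O(q)$.

\section{Related work}
\label{sec:relatedwork}

Chehreghani first gave an exact algorithm with $O(nd)$ update time~\cite{exact}, and then the sketched algorithms considered here~\cite{source}. Both papers store the pseudoinverse of a tall matrix and revise it by the rank-one formulas of Meyer~\cite{meyer}.

For matrices of full column rank, updating the inverse Gram matrix by the Sherman--Morrison identity~\cite{sm} is the method of recursive least squares; see Plackett~\cite{plackett}. Jiang, Peng and Weinstein~\cite{jpw} describe it as the textbook $O(d^2)$ solution for row insertions and deletions, and prove a nearly matching conditional lower bound. Our algorithm reduces to this method when $\bm S=\bm I$ and the rank stays full. G\"uttel, Nakatsukasa, Webb and Bloor Riley~\cite{gnwb} simplify Meyer's formula, using the fact that a rank-one change of a matrix is a rank-two change of its Gram matrix. We use the same fact. They assume full rank and leave the rank-deficient case aside as a non-trivial extension. The reduction of van den Brand~\cite{brand} likewise requires every inverted matrix to stay nonsingular.

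Without a rank assumption, the closest work is that of Albert and Sittler~\cite{as}, who keep the pseudoinverse of the Gram matrix and the projector onto its kernel as rows arrive. The idea of storing this projector, and its update under insertion, are already in their method. Staub and Steinmann~\cite{ss} treat insertions through a rank factorization. Recent treatments that also allow subtracting a rank-one term specialize Meyer's case distinction \cite[Appendix B]{garber}, \cite[Appendix A]{of}.

Making a symmetric matrix invertible by adding its kernel projector is a standard device in the theory of generalized inverses~\cite{big}. Our contribution is the proof obtained by maintaining the inverse of this sum throughout. We do not claim that $O(d^2)$ time per row update is a new bound for least squares. The proof of Theorem~\ref{theorem:embedding} uses two folklore ideas: replacing each node by a cycle to reduce degrees, and rerunning a local computation only near a change.

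\section{Updating technique}
\label{sec:technique}

We recall the Sherman--Morrison identity~\cite{sm}. Let $\bm T$ be a symmetric $d\times d$ matrix with inverse $\bm B$, let $c\in\mathbb R$, and suppose that $\bm T+c\bm u\bm u^*$ is invertible. Then
\begin{equation}
\label{eq:sm}
(\bm T+c\bm u\bm u^*)^{-1}=\bm B-\frac{c}{\gamma}(\bm B\bm u)(\bm B\bm u)^*,
\qquad \gamma=1+c\,\bm u^*\bm B\bm u .
\end{equation}
Indeed, $(\bm T+c\bm u\bm u^*)\bm B\bm u=\gamma\bm u$. This shows that $\gamma\neq0$, and that multiplying the claimed inverse by $\bm T+c\bm u\bm u^*$ gives $\bm I$. The formula takes $O(d^2)$ time to evaluate.

\begin{definition}
The {\em state} of a symmetric positive semidefinite $d\times d$ matrix $\bm A$ is the triple $(\bm A,\bm N,\bm B)$, where $\bm N$ is the orthogonal projector onto $\ker\bm A$ and $\bm B=(\bm A+\bm N)^{-1}$.
\end{definition}

The matrix $\bm A+\bm N$ acts as $\bm A$ on the range of $\bm A$ and as the identity on the kernel. It is therefore positive definite, and the state always exists.

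\begin{lemma}
\label{lemma:solution}
If $(\bm A,\bm N,\bm B)$ is the state of $\bm X^*\bm X$, then $\bm X^\dag\bm y=\bm B\bm X^*\bm y$ for every $\bm y$.
\end{lemma}
\begin{proof}
Since $\ker\bm A=\ker\bm X$, Equation~\ref{eq:normal} says that $\bm x=\bm X^\dag\bm y$ satisfies $\bm A\bm x=\bm X^*\bm y$ and $\bm N\bm x=\bm 0$. Add these equalities and multiply by $\bm B$.
\end{proof}

\begin{lemma}
\label{lemma:update}
Let $\bm A_0$ be symmetric positive semidefinite and let $\bm A_1=\bm A_0+t\bm a\bm a^*$ with $t>0$. Given $t$, $\bm a$ and the state of either matrix, the state of the other can be computed in $O(d^2)$ time.
\end{lemma}
\begin{proof}
Denote the states by $(\bm A_i,\bm N_i,\bm B_i)$. Both terms in $\bm x^*\bm A_1\bm x=\bm x^*\bm A_0\bm x+t(\bm a^*\bm x)^2$ are nonnegative, so $\ker\bm A_1=\ker\bm A_0\cap\bm a^\perp$. Let $L$ be the orthogonal complement of $\ker\bm A_1$ inside $\ker\bm A_0$. Then
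\begin{equation}
\label{eq:line}
L=\spn(\bm N_0\bm a)=\ker\bm A_0\cap\spn(\bm B_1\bm a).
\end{equation}
The first equality holds because $\bm a^*\bm x=(\bm N_0\bm a)^*\bm x$ for $\bm x\in\ker\bm A_0$. For the second, every $\bm x\in L$ has $\bm A_0\bm x=\bm N_1\bm x=\bm 0$, so $(\bm A_1+\bm N_1)\bm x=t(\bm a^*\bm x)\bm a$ and $\bm x$ is a multiple of $\bm B_1\bm a$. Conversely, $\bm N_1(\bm A_1+\bm N_1)=\bm N_1$ gives $\bm N_1\bm B_1\bm a=\bm N_1\bm a=\bm 0$, so $\bm B_1\bm a$ is orthogonal to $\ker\bm A_1$.

Starting from either state, we compute the other matrix $\bm A_i$ and then, by Equation~\ref{eq:line}, a vector $\bm w$ spanning $L$. From the state of $\bm A_0$, take $\bm w=\bm N_0\bm a$. From the state of $\bm A_1$, take $\bm w=\bm B_1\bm a$ if $\bm A_0\bm B_1\bm a=\bm 0$, and $\bm w=\bm 0$ otherwise. The orthogonal projector onto $L$ is $\bm P=\bm w\bm w^*/(\bm w^*\bm w)$, read as $\bm 0$ if $\bm w=\bm 0$. The relation $\bm N_0=\bm N_1+\bm P$ now gives the missing projector. Finally,
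\[
(\bm A_0+\bm N_0)+t\bm a\bm a^*=(\bm A_1+\bm N_1)+\bm P ,
\]
and this matrix is positive definite. Passing through its inverse, two applications of Equation~\ref{eq:sm} turn $\bm B_0$ into $\bm B_1$, or $\bm B_1$ into $\bm B_0$. In total we use a constant number of matrix--vector products and rank-one additions.
\end{proof}

\section{Dynamic graph regression using the Gram matrix}
\label{sec:regression}

\begin{definition}
\label{def:local}
A matrix embedding $\bm M$ with $d$ columns is {\em row-local} for a set of update operations if each of them changes at most a constant number $K$ of rows, apart from adding or removing the row of an inserted or deleted node.
\end{definition}

An {\em update matrix} in~\cite{source} is a sum of at most $K$ terms $\bm c\bm d^*$ in which $\bm c$ has one nonzero entry, so it has at most $K$ nonzero rows. Thus the {\em edge-update-efficient} embeddings of that paper are row-local for edge operations, and its \textsf{CUE} embeddings are row-local for all four operations. As there, the embedding supplies the positions and increments of the changed rows, and the cost of producing them is counted separately (Section~\ref{sec:embedding}).

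\subsection{The update algorithm}

\begin{theorem}
\label{theorem:main}
Let $\bm M$ be a row-local $n\times d$ matrix embedding, of any rank. Let $\bm S$ be an $m\times n$ matrix in which each node has a fixed column with at most $\sigma$ nonzero entries, which can be listed in $O(\sigma)$ time. Given $\bm S\bm M$ and $\bm S\bm b$, and after $O(md^2)$ pre-processing, the vector $(\bm S\bm M)^\dag\bm S\bm b$ can be maintained in $O(\sigma d+d^2)$ time per update operation. In particular:
\begin{enumerate}
\item[(a)] the exact solution $\bm M^\dag\bm b$ can be maintained in $O(d^2)$ time per edge or node operation;
\item[(b)] the SRHT solution can be maintained in $O(rd)$ time per edge operation;
\item[(c)] the \textsf{CountSketch} solution can be maintained in $O(d^2)$ time, hence in $O(qd)$ time, per edge or node operation.
\end{enumerate}
\end{theorem}

\begin{proof}
Besides $\bm M$ and $\bm b$, we store $\bm X=\bm S\bm M$, $\bm y=\bm S\bm b$, $\bm h=\bm X^*\bm y$ and the state $(\bm A,\bm N,\bm B)$ of $\bm X^*\bm X$. By Lemma~\ref{lemma:solution} the required vector is $\bm B\bm h$, which takes $O(d^2)$ time to compute. For pre-processing, compute $\bm h$, start from the state $(\bm 0,\bm I,\bm I)$, and apply Lemma~\ref{lemma:update} with $t=1$ to each of the $m$ rows of $\bm X$.

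A node whose row and measured value are zero contributes nothing to $\bm X$ or $\bm y$. So we insert a node with zero data and then set its data, and we delete a node after setting its data to zero. Every operation thereby becomes at most $K+1$ steps, each adding some $\bm v^*$ to a row $i$ of $\bm M$ and some $\beta$ to entry $i$ of $\bm b$.

Let $\bm s$ be column $i$ of $\bm S$. Such a step replaces $\bm X$ and $\bm y$ by
\[
\bm X'=\bm X+\bm s\bm v^*,\qquad \bm y'=\bm y+\beta\bm s .
\]
We may assume $\bm s\ne\bm 0$. Put $t=1/(\bm s^*\bm s)$, $\bm a=\bm X^*\bm s$ and $\bm g={\bm X'}^*\bm s$. The symmetric matrix $\bm Q=\bm I-t\bm s\bm s^*$ annihilates $\bm s$, so the step changes neither $\bm X^*\bm Q\bm X=\bm A-t\bm a\bm a^*$ nor $\bm X^*\bm Q\bm y=\bm h-t(\bm s^*\bm y)\bm a$. Hence the new values $\bm A'$ and $\bm h'$ satisfy
\[
\bm A'+t\bm a\bm a^*=\bm A+t\bm g\bm g^*,
\qquad
\bm h'=\bm h-t(\bm s^*\bm y)\bm a+t(\bm s^*\bm y')\bm g .
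\]
Updating $\bm X$ and $\bm y$ in place and computing $t$, $\bm a$, $\bm g$ and $\bm h'$ involves only the rows where $\bm s$ is nonzero, and takes $O(\sigma d)$ time. Lemma~\ref{lemma:update} leads from the state of $\bm A$ to that of $\bm A+t\bm g\bm g^*$, and from there to the state of the Gram matrix $\bm A'$, in $O(d^2)$ time.

For (a), take $\bm S=\bm I$ and $\sigma=1$. Here a node operation also creates or discards a zero row of $\bm X$ and $\bm y$, which does not affect $\bm A$ or $\bm h$. For (b), take $\sigma=r$ and use $d=O(r)$. For (c), take $\sigma=1$, draw a fresh column for each inserted node, and use $d=O(q)$.
\end{proof}

An exact solution is a $1\pm\epsilon$ approximation for every $\epsilon$, and $d^2$ is both $O(rd)$ and $O(qd)$. So part (a) alone gives the accuracy and the update times of \cite[Theorems 3 and 5--7]{source}, with certainty and for every sequence of updates.

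Parts (b) and (c) give those theorems in their literal form, since they maintain the same vectors as~\cite{source}. The quality of these particular vectors is a static matter, which that paper takes from the literature. For fixed data, the SRHT solution is a $1\pm\epsilon$ approximation with probability at least $0.8$ when $\bm M$ has rank $d$~\cite{dmms}, and the \textsf{CountSketch} solution is one with probability at least $2/3$~\cite{cw}. These guarantees hold at each fixed time, provided that the updates are chosen independently of $\bm S$. Neither is used in the proof of Theorem~\ref{theorem:main}.

\subsection{Existence of a row-local matrix embedding}
\label{sec:embedding}

The corollaries of~\cite{source} apply the main result to the following embedding of an undirected graph with $n>d$ nodes. Nodes are identified by permanent numerical names.

\begin{definition}[\cite{source}]
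\label{def:embedding}
In the {\em $d$-nearest neighborhood embedding}, the row of a node $v$ lists $d$ other nodes that are closest to $v$. Ties, including ties at infinite distance, may be broken freely.\footnote{To count $v$ among its own nearest nodes, list $v$ first and use $d-1$ in place of $d$.}
\end{definition}

The algorithm has to be the one that breaks ties. In a star with $d=2$, all leaves other than a given leaf $u$ could list the center and $u$. Deleting the edge at $u$ would then invalidate all their rows. So the bound on changed rows in \cite[Lemma 3]{source} does not hold for every choice of ties, and the proof below includes a choice that works. We assume that an operation specifies the existing nodes or edge involved by pointers.

\begin{theorem}
\label{theorem:embedding}
For constant $d$, ties can be broken so that the embedding of Definition~\ref{def:embedding} is row-local for all four operations. Given the adjacency lists described below, it can be built in $O(n)$ time and updated in $O(1)$ time.
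\end{theorem}

\begin{proof}
Store the adjacency list of each node $p$ as a doubly linked ring. It has a {\em head} cell carrying the name $p$ and, for each neighbor $u$, a cell $(p,u)$ carrying the name $u$. Link $(p,u)$ with $(u,p)$, and join all heads in one more doubly linked ring. All links are two-way, and each cell has at most four.

To compute the row of $v$, run breadth-first search from the head of $v$ and stop as soon as $d$ other nodes are found. If $u$ is discovered at the cell $(p,u)$, then in its turn the ring of $u$ is scanned once around, {\em starting from} $(u,p)$. If the component is exhausted first, complete the row with unlisted nodes by scanning the ring of heads from $v$. This lists $d$ closest nodes. The cells of a ring carry distinct names, and every name read is either $v$ or a member of the row. So there are at most $d+1$ scans of at most $d+1$ cells each. The cells read are connected by links, hence all lie within $\ell=(d+1)^2$ links of the head of $v$. In particular, a row takes $O(1)$ time.

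An update operation creates $O(1)$ cells, and alters or removes $O(1)$ existing cells. A search that read none of the latter runs exactly as before. So the row of $v$ can change only if, before the update, its head is within $\ell$ links of one of them. There are $O(4^\ell)=O(1)$ such heads, and we find them by following links. We then perform the update and compute the rows of those that remain, and of the new node if there is one.
\end{proof}

\begin{corollary}
\label{corollary:main}
For constant $d$ and the embedding of Theorem~\ref{theorem:embedding}, the exact solution of graph regression can be maintained deterministically with $O(n)$ pre-processing time and $O(1)$ time per edge or node operation.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{theorem:embedding} with Theorem~\ref{theorem:main}(a).
\end{proof}

These times are within the pre-processing and update bounds of both corollaries of~\cite{source}, and their full-rank hypothesis is not needed. Using parts (b) and (c) instead maintains the two sketched solutions in $O(r)$ and $O(1)$ time, respectively.

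\section{Discussion}
\label{sec:discussion}

We compare the argument with the earlier routes to the same bounds.

\begin{itemize}
\item
The proof in~\cite{source} treats the two sketches and the kinds of operation in four theorems. Each calls Meyer's formulas, and their accuracy comes from \cite{dmms,cw}. Here Lemmas~\ref{lemma:solution} and~\ref{lemma:update} and Theorem~\ref{theorem:main} form the whole proof, starting from the normal equations.

\item
The short full-rank arguments \cite{plackett,gnwb,brand} stop working when the Gram matrix becomes singular. This can happen to a sketched matrix even when $\bm M$ has full rank, so they do not by themselves maintain $(\bm S\bm M)^\dag\bm S\bm b$ in all cases. The earlier methods that allow singular matrices need separate formulas according to how the rank changes. In Lemma~\ref{lemma:update} a change of rank is one more rank-one term, $\bm P$, and insertion and deletion are one identity read in opposite directions.

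\item
Sketching is not needed for the update time, but it can still shorten pre-processing when $d$ is large. The exact algorithm starts with $O(nd^2)$ work. The sketched ones form $\bm S\bm M$ and $\bm S\bm b$ as in~\cite{source}, and then spend $O(rd^2)$ or $O(qd^2)$ time, which is the classical cost of the pseudoinverse computed there. Like Meyer's formulas, Lemma~\ref{lemma:update} tests for exact zeros, and we make no claim about floating-point stability.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

The sublinear update bounds for dynamic graph regression follow from two facts. Changing one row of the data adds one rank-one term to the Gram matrix and removes another, whatever sketch is used. The sum of the Gram matrix and its kernel projector is always invertible, and each such term changes its inverse by two Sherman--Morrison steps. Together they give the $O(rd)$ and $O(qd)$ bounds of~\cite{source}, as well as exact updates in $O(d^2)$ time.

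\end{document}
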